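\documentclass{article}
\usepackage{times,amsmath,amssymb,algorithmic}
\usepackage[ruled]{algorithm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\title{Monitoring Stealthy Diffusion in Plain Sight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the $(\alpha,\beta)$-Monitoring game, an attacker plants $c_1$ seeds of an independent cascade and alters $c_2$ propagation probabilities. It aims to infect $\alpha$ nodes while no monitor is among the first $\beta\le\alpha$. We ask how many monitors are needed if the attacker \emph{sees them} before committing to its attack. Let $c=c_1+c_2$, and count simultaneous infections in a fixed order. For any fixed failure probability, we prove that the fraction of nodes that must be monitored in the worst directed network is
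\[(1+o(1))\,\frac{c}{\beta}\ln\frac{\beta}{c}\qquad\text{as }\beta/c\to\infty,\]
uniformly in $c_1\ge1$ and $c_2\ge0$. The network size $n$ does not appear. A randomized algorithm attains this bound up to a factor $1+\delta$ in time $n^{O(1/\delta)}$, however large $c$ is.
\end{abstract}

\section{Introduction}

A worm or an infection that spreads through a network can be caught by watching a few of the nodes. The $(\alpha,\beta)$-Monitoring game of Tang \cite{tang} pits such a defender against an attacker who chooses the seeds and also tampers with some edges. The defender's strategy is mixed: the attacker learns the distribution of the monitors, but not the set that was drawn.

This secrecy is valuable. A uniformly random fraction $q$ of the nodes misses the first $\beta$ infections with probability at most $e^{-q\beta}$, whatever the attacker's resources. But monitors often stay in place for a long time, and their positions can leak. An attacker who knows them can plant seeds in poorly covered regions and shut the edges that would carry the outbreak to a monitor. How much of the network must then be watched?

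A union bound over attacks shows that a random fraction $q$ still detects every attack within $O(c\ln n/q)$ infections, where $c$ counts seeds and manipulated edges. This guarantee deteriorates as the network grows. It is natural to repair the random set one seed at a time, but a single closed edge can shelter many seeds, so treating seeds separately charges each edge many times. Moreover, which seeds share which edges depends on the random outcome of the cascade, which the defender does not know.

Our contributions are the following.

(1) We show that every network has a set of $k=qn$ monitors against which each attack, with probability at least $1-\epsilon$, infects at most
\[\frac cq\Big(\ln\frac1{q\epsilon}+3\ln\ln\frac1{q\epsilon}+O(1)\Big)\]
nodes before detection (Theorem~\ref{thm:upper}, for $\epsilon\le1/3$). The same set works for all $c$. The attacker knows this set but not the cascade's coin tosses, and simultaneous infections are counted in a fixed order. At the price of a factor $1+\delta$ in the bound, the set can be found in randomized time $n^{O(1/\delta)}$.

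(2) We show that the leading constant is optimal, for fixed $\epsilon$ and $q\to0$, for every split of $c$ into seeds and edges (Theorem~\ref{thm:lower}). This gives the threshold in the abstract. In the worst case, a manipulated edge is thus worth exactly one seed, to first order. An attacker with one seed who can only \emph{lower} an even number $c_2$ of probabilities can still force $(\frac14-o(1))\frac{c_2}{q}\ln\frac1q$ undetected infections (Theorem~\ref{thm:cuts}).

\section{Related Work}

Tang \cite{tang} introduced the game, using the interval model of He and Kempe \cite{hekempe}, and approximated the best mixed strategy by a double-oracle method. That method enumerates $O(|V|^{c_1}(2|E|)^{c_2})$ attacks, and the attacker's best response is shown there to be NP-hard when $c_1$ is unbounded. Haghtalab et al.\ \cite{haghtalab} give approximation algorithms for pure strategies that protect a target node, without edge manipulation. Our problem differs from both. We seek the best bound that holds on every network, rather than a ratio to the optimum of a given one, and we never compute a best response.

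The closest bound is a classical one. Take one seed, no manipulation, and all probabilities equal to one, in a graph of minimum degree $\beta-1$. A successful monitoring set is then a dominating set. The bound $(1+o(1))n\ln\beta/\beta$ for such sets follows by sampling nodes and adding those left uncovered \cite{alonspencer}, and a random construction of Alon \cite{alon} shows that it is tight. We extend this law to random cascades, any number of seeds and adversarial edges, keeping the sample-and-repair outline.

We borrow several other ideas. Approximately stable committees \cite{cheng,jiang} let us limit how many seeds can use one edge; landmarks with small clusters play a similar role in compact routing \cite{thorup}. Our scores are averages of powers of likelihood ratios, in the spirit of the method of mixtures \cite{robbins}. Our lower bounds use random neighborhoods as in \cite{alon}, and the branches of decreasing length in Theorem~\ref{thm:cuts} come from fault-tolerant breadth-first search \cite{parter}.

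\section{Diffusion Model and Problem Formulation}

\subsection{Network and Diffusion Model}

The network is a directed graph $G=(V,E)$ with $V=\{1,\dots,n\}$ and probabilities $p_e\in[0,1]$. We use the live-edge form of the Independent Cascade model \cite{kempe}. Each edge $e$ is \emph{live} independently with probability $p_e$, and $X$ denotes the set of live edges. A node is infected at the step equal to its distance from the seeds along live edges.

One step may carry the outbreak past $\beta$ nodes, so simultaneous infections have to be ordered. We order infected nodes lexicographically by (step, index). Resolving ties in the defender's favor would only improve our upper bound, and our lower bounds hold under any tie rule.

\begin{claim}\label{cl:suffix}
Suppose an outbreak with live edges $Y$ infects $v$ strictly before every node of a set $N$. Let $h$ lie on a shortest path from the seeds to $v$, with $\ell$ edges remaining. If $Y$ contains a path of length $\ell'$ from $h$ to $x\in N$, then $(\ell',x)>(\ell,v)$.
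\end{claim}
\emph{Proof:} Write $t(\cdot)$ for the infection step. Then $(t(h)+\ell',x)\ge(t(x),x)>(t(v),v)=(t(h)+\ell,v)$. $\Box$

\subsection{The Game with Visible Monitors}

\textbf{Defender's Strategies.} The defender knows $G$ and $\mathbf p$, and announces a set $M$ of at most $k$ monitors.

\textbf{Attacker's Strategies.} The attacker sees $M$ and picks an attack $\theta=\langle S_\theta,\mathbf p_\theta\rangle$. Here $S_\theta$ is a set of at most $c_1$ seeds, and $\mathbf p_\theta$ differs from $\mathbf p$ on at most $c_2$ edges. The cascade is then run with $\mathbf p_\theta$. We allow any new value in $[0,1]$, so our upper bound covers all adjustable intervals. Let $c(\theta)$ be the number of seeds plus the number of altered edges.

\begin{definition}[Undetected Size]
$D_\theta(M)$ is the number of nodes infected before the first monitor, or the final size of the outbreak if no monitor is infected.
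\end{definition}

For $\beta\le\alpha\le n$, the attacker wins if the outbreak reaches $\alpha$ nodes and $D_\theta(M)\ge\beta$. As in \cite{tang}, $\rho_\theta(M)$ is the probability that the attacker does not win.

\begin{definition}[Monitoring Threshold]
Consider the least fraction $|M|/n$ for which $\rho_\theta(M)\ge1-\epsilon$ holds for all attacks $\theta$. We write $\kappa_\epsilon(\beta,c_1,c_2)$ for its supremum over all networks and all $\alpha$ with $\beta\le\alpha\le n$.
\end{definition}

\section{Sample-and-Probe Approach}

In this section we present our algorithm, SENTRY, and then analyze its parts. Fix $1\le k\le n$, $\epsilon\in(0,1/3]$ and $\delta\in(0,1]$, and put
\[q=\frac kn,\quad \Lambda=\ln\frac1{q\epsilon},\quad \eta=\frac1{20\Lambda},\quad \tau=\eta q,\quad \sigma=\epsilon\tau,\quad q_0=(1-3\eta)q.\]
Note that $\Lambda>1$ and $\eta<1/20$. We assume $n>200$ and $\Lambda<n$, since Theorem~\ref{thm:upper} is trivial otherwise.

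\subsection{Algorithm}

SENTRY returns a union $M_0\cup M_1\cup M_2$. The set $M_0$ is a random sample and takes most of the budget. The set $M_1$ ensures that, on average, no node is reached undetected from too many seeds. The set $M_2$ consists of the seeds around which $M_0$ has turned out badly.

\paragraph{Searches.}
A \emph{search} from $s$ in $X$ first lists $s$ at depth $0$. It then repeatedly \emph{examines} an edge: among the unexamined edges $(v,w)\in X$ with $v$ listed and $w$ unlisted, it takes the one with the smallest triple $(\mathrm{depth}(v),w,v)$. It either \emph{rejects} this edge, or accepts it and lists $w$ at depth $\mathrm{depth}(v)+1$. If it rejects precisely the examined edges that lie in a set $F$, then it lists nodes in the infection order of $X\setminus F$, and the accepted edges form a shortest-path tree.

A \emph{thinned search} rejects each examined edge independently with probability $\tau$. It \emph{reaches} $u$ if it lists $u$ and lists no node of $M_1$ up to and including $u$. Let $\pi_X(s,u)$ be the probability that a thinned search from $s$ reaches $u$. The \emph{popularity} of $u$ is $\pi_X(u)=\sum_{s\in V}\pi_X(s,u)$.

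\paragraph{Probes.}
A \emph{probe} from a node $r$ is a randomized procedure that guesses an attack involving $r$, given $X$, $M_0$ and $M_1$. It keeps a set of \emph{sources}, initially $\{r\}$, a set of \emph{marked} nodes, initially empty, and a number $R$, initially $1$. A mark is a guess that some edge leaving the node has been closed. Every node that is marked also becomes a source.

To \emph{inspect} a node $v$ is to look up whether $v\in M_0$. If so, $R$ is multiplied by $\tau/q_0$. If not, $R$ is multiplied by $(1-\tau)/(1-q_0)$, and $v$, if unmarked, is marked with probability $\tau$. No node is inspected twice.

The probe performs one forward step for each source and one backward step for each marked node, in any fixed order of priority, until no step is left.

\begin{itemize}
\item \emph{Forward step at $h$.} Start with $J=\emptyset$. Run a search from $h$, inspecting each uninspected node as it is listed. Reject the edges of $J$ and all edges leaving marked nodes other than $h$. Stop when a node $x\in M_0$ is listed or no edge is left. If the search stopped at such an $x\ne h$, toss a fair coin. On heads, add to $J$ the first edge of the tree path from $h$ to $x$, and run the search again. In all other cases the step ends.
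\item \emph{Backward step at $u$.} Each $s\in V$ independently, with probability $\sigma$, runs a thinned search. If the search reaches $u$, then $s$ \emph{reports}. In that case $s$ becomes a source, and the tails of the edges rejected before $u$ was listed are marked.
\end{itemize}

A probe takes polynomial time. The \emph{score} of $r$ is
\[Z_r(X)=\E\big[R^{1/(1+\delta)}\big],\]
where $R$ is the final value and the expectation is over the probe's coins only.

\begin{algorithm}[h]
\caption{SENTRY}
\begin{algorithmic}[1]
\STATE Compute $M_1$ as in Lemma~\ref{lem:pop}. Set $H=n^{8/\delta}$.
\FOR{$n^2$ trials}
\STATE Put each node in $M_0$ independently with probability $q_0$.
\STATE From each node $s$, run $\lceil5H^2\ln n\rceil$ probes, each with a fresh $X$ drawn from $\mathbf p$.
\STATE Let $\widehat Z_s$ be the average of $\min\{R^{1/(1+\delta)},H\}$ over these probes.
\STATE $M_2\leftarrow\{s:\widehat Z_s>1/\tau\}$ and $M\leftarrow M_0\cup M_1\cup M_2$.
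\STATE If $|M|\le k$, return $M$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Limiting Popularity}

We choose $M_1$ by an election in which simulated outbreaks vote for the nodes they infect early. A voter \emph{prefers} a candidate to a set if she ranks it strictly above all its members. The next lemma and its proof are due, up to the constant, to Jiang, Munagala and Wang \cite{jiang}. We recall the proof to make the running time explicit.

\begin{lemma}\label{lem:vote}
Given voters who rank $n$ candidates, and $0<x\le n$, one can find in polynomial time a set of at most $x$ candidates such that each candidate is preferred to this set by at most a $36/x$ fraction of the voters.
\end{lemma}
\emph{Proof:} If $x<2$, take the empty set. Otherwise let $t>x/4$ be the largest power of two with $2t\le x$.

Let $y$ be any distribution on candidates. By symmetry, a voter prefers one sample from $y$ to a set of $t$ further samples with probability at most $1/(t+1)$. The method of conditional expectations finds a set of at most $t$ candidates that achieves this bound on average over the voters. Use it as the response to a multiplicative-weights player who chooses $y$ \cite{freund}. After polynomially many rounds we have sets $C_1,\dots,C_{4j}$ such that every candidate is preferred to a random $C_i$ by a random voter with probability at most $1/t$.

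Each voter orders these sets by their best members and calls the worst $j$ of them \emph{poor}. Some $C_i$ is poor for at most a quarter of the voters. Any other voter who prefers $u$ to $C_i$ also prefers $u$ to all her poor sets, so such voters form at most a $4/t$ fraction of all voters. Select $C_i$, and repeat on the voters for whom it is poor, with $t/2,t/4,\dots,1$ in place of $t$.

Fewer than $2t$ candidates are selected, and at most a $1/t$ fraction of the voters remain at the end. Hence the fraction who prefer $u$ to the union is at most $\frac4t(1+\frac12+\cdots)+\frac1t\le36/x$. $\Box$

\begin{lemma}\label{lem:pop}
In polynomial time we can find $M_1$ with $|M_1|\le\tau n$ such that, with probability at least $1-1/(2n)$, every node $u$ has $\E_X\,\pi_X(u)\le37/\tau$.
\end{lemma}
\emph{Proof:} Generate a voter by drawing $X$ and running a thinned search from a uniformly random node. She ranks the nodes in the order listed, with unlisted nodes last. Then $\E_X\pi_X(u)/n$ is at most the probability that she prefers $u$ to $M_1$.

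Apply Lemma~\ref{lem:vote} to $n^4$ independent voters with $x=\tau n$. By Hoeffding's inequality, except with probability $n2^ne^{-2n^2}\le1/(2n)$, no preference probability for a node and a set exceeds its empirical value by more than $1/n$. Thus $\E_X\pi_X(u)\le36/\tau+1$. $\Box$

\subsection{Screening the Seeds}

\begin{lemma}\label{lem:score}
Given $M_1$, with probability at least $1-1/(2n)$ SENTRY returns a set $M$ and every $s\notin M$ has $\E_X Z_s(X)\le2/\tau$.
\end{lemma}
\emph{Proof:} Consider one trial. A probe learns about $M_0$ only by inspection. So, over the choice of $M_0$, each factor of $R$ has conditional mean
\[q_0\cdot\frac{\tau}{q_0}+(1-q_0)\cdot\frac{1-\tau}{1-q_0}=1.\]
Hence $\E R=1$, and $\E\widehat Z_s\le1$ by Jensen's inequality. Markov's inequality gives $\E|M_2|\le\tau n$, so $\E|M|\le(1-\eta)k$. The trial therefore returns with probability at least $\eta>1/(20n)$.

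By Markov's inequality again, except with probability $n^{-7}$, the probes from every node $s$ have $\E[R\mid M_0]\le n^8$. In that case truncating $R^{1/(1+\delta)}$ at $H$ lowers its mean by at most $n^8/H^\delta=1$. By Hoeffding's inequality, except with probability $n^{-9}$, no $\widehat Z_s$ falls more than $1$ below the truncated mean. Then each $s\notin M_2$ has $\E_XZ_s(X)\le1/\tau+2\le2/\tau$.

Over all trials, the failure probability is at most $e^{-n/20}+2n^{-5}\le1/(2n)$. $\Box$

\subsection{Charging an Attack}

In this subsection $X$, $M_0$ and $M_1$ are fixed. For a set $F\subseteq X$ of closed edges, let $U_s(F)$ consist of the nodes that the search from $s$ rejecting $F$ lists before it lists any node of $M_0\cup M_1$.

\begin{definition}[Connected Pair]
Let $S$ be a nonempty set of nodes outside $M_0\cup M_1$, and let $F\subseteq X$. Two seeds $s,s'\in S$ are \emph{linked} if $U_s(F)\cap U_{s'}(F)$ contains the tail of an edge of $F$. The pair $(S,F)$ is \emph{connected} if the links connect $S$ and the tail of every edge of $F$ lies in $\bigcup_{s\in S}U_s(F)$.
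\end{definition}

Put $B=\ln(1/\sigma)+2\ln(2/\eta)$. We charge seeds and edges as follows, and extend $\phi$ additively to sets:
\[\phi(s)=B+\sigma Z_s(X),\qquad \phi\big((u,v)\big)=B+2\sigma\pi_X(u).\]
The next lemma charges each edge once, however many seeds it shelters.

\begin{lemma}\label{lem:charge}
Every connected pair satisfies
\[\Big|\bigcup_{s\in S}U_s(F)\Big|\le\frac{(1+\delta)(1+25\eta)}{q}\big(\phi(S)+\phi(F)\big).\]
\end{lemma}
\emph{Proof:} Write $U_s=U_s(F)$ and $U=\bigcup_{s\in S}U_s$. Let $T\subseteq U$ be the set of tails of $F$, and fix $r\in S$. We exhibit a run of the probe from $r$ that inspects all of $U$ and is not too unlikely.

\emph{(1) The run.} We prescribe the random choices as follows.
\begin{itemize}
\item At an inspection, an unmarked node is marked exactly when it lies in $T$.
\item In a forward step, the coin shows heads exactly when the edge that would be added to $J$ lies in $F$.
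\item For a seed $s\in S$ that is not yet a source, call the first marked node in the listing of $U_s$, if there is one, its \emph{anchor}. To determine the backward step at $u$, repeat the following while some such seed $s$ has anchor $u$. Follow the search from $s$ rejecting $F$ until it lists $u$. Let $\ell_s$ be the number of nodes listed and $F_s$ the set of edges rejected. Call $s$ \emph{attached}, make it a source, and mark the tails of $F_s$. We prescribe that exactly the seeds attached here report, each through the search just described.
\end{itemize}

In this run all marked nodes lie in $T$, all sources lie in $S\cup T$, and $J\subseteq F$. An inspected node is marked if and only if it lies in $T$. The tails of $F_s$ precede the anchor of $s$, so they are unmarked until $s$ is attached. Hence the sets $F_s$ are disjoint, and none of their tails receives its mark at an inspection. Since every node of $T$ is the tail of an edge of $F$,
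\begin{equation}\label{eq:once}
\#\{\text{marks given at inspections}\}+\sum_{s\text{ attached}}|F_s|\le|F|.
\end{equation}

\emph{(2) The run inspects all of $U$.} Suppose first that $s\in S$ becomes a source. We show that each $v\in U_s$ is inspected, by induction on its distance from $s$ in $X\setminus F$. This is clear for $v=s$. Otherwise take a shortest path from $s$ to $v$. Let $h$ be its last node before $v$ that lies in $T\cup\{s\}$, and let $\ell$ edges remain after $h$. Since $h\in U_s$, induction shows that $h$ becomes a source.

Consider the last search of the forward step at $h$. It rejects none of those $\ell$ edges. So it lists $v$, unless it stops earlier at some $x\in M_0$ of depth $\ell'$ with $(\ell',x)<(\ell,v)$. In that case the coin showed tails, so the first edge of the tree path to $x$ is not in $F$. The other edges of this path leave unmarked inspected nodes, so they are not in $F$ either. This contradicts Claim~\ref{cl:suffix} for $Y=X\setminus F$. Thus $v$ is inspected.

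Next, suppose that at the end some seed that is not a source has an anchor $u$. Marks are never removed, so $u$ was already its anchor when the backward step at $u$ finished. This is impossible. Now if $s\in S$ is a source and $s'$ is linked to $s$, then $U_{s'}$ contains a marked node, so $s'$ is a source too. By connectedness all of $S$ become sources, and all of $U$ is inspected.

\emph{(3) Value and probability of the run.} Let $I\ge|U|$ be the number of inspected nodes outside $M_0$, and let $b$ be the number of searches in forward steps. Each repeated search uses up a different edge of $F$, so $b\le|S\cup T|+|F|\le|S|+2|F|$. Each of these searches lists at most one node of $M_0$. Since $\tau/q_0\ge\eta$ and $\ln\frac{1-\tau}{1-q_0}\ge q_0-\tau$,
\[\ln R\ge(1-4\eta)qI-b\ln(1/\eta).\]

Let $w$ be the probability of the run. We use $1-z\ge e^{-2z}$ for $0\le z\le1/2$. The fair coins contribute at least $2^{-b}$. Inspections contribute $\tau$ per mark, and at least $e^{-2\tau I}$ for the nodes left unmarked. An attached seed contributes at least $\sigma\tau^{|F_s|}e^{-2\tau\ell_s}$, and at most $|S|-1$ seeds are attached. The nodes that do not report at $u$ contribute at least $\prod_s(1-\sigma\pi_X(s,u))\ge e^{-2\sigma\pi_X(u)}$. With \eqref{eq:once}, this gives
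\[\ln\frac1w\le b\ln2+|F|\ln\frac1\tau+(|S|-1)\ln\frac1\sigma+2\tau I+2\sigma\sum_{u\in T}\pi_X(u)+2\tau\!\!\sum_{s\text{ attached}}\!\!\ell_s.\]

By definition $wR^{1/(1+\delta)}\le Z_r(X)$, and $\ln Z_r(X)\le\ln(1/\sigma)+\sigma Z_r(X)$. Put $\lambda=(1-8\eta)q/(1+\delta)$, which is at most $(1-4\eta)q/(1+\delta)-2\tau$. Combining these estimates yields
\begin{equation}\label{eq:main}
\lambda|U|\le\phi(S)+\phi(F)+2\tau\sum_{s\text{ attached}}\ell_s.
\end{equation}

\emph{(4) Removing the last term.} Let $s$ be attached. The searches from $s$ rejecting $F_s$ and rejecting $F$ agree until the anchor is listed. So $(\{s\},F_s)$ is a connected pair, and $\ell_s\le|U_s(F_s)|$. Its own run attaches no seed, and \eqref{eq:main} applied to it gives $\lambda\ell_s\le\phi(s)+\phi(F_s)$. The sets $F_s$ are disjoint, so substituting into \eqref{eq:main} gives
\[\lambda|U|\le(1+2\tau/\lambda)\big(\phi(S)+\phi(F)\big).\]
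Finally, $\eta<1/20$ implies $2\tau/\lambda\le7\eta$ and $(1+7\eta)/(1-8\eta)\le1+25\eta$. $\Box$

\subsection{Combining the Pieces}

\begin{theorem}\label{thm:upper}
Let $1\le k\le n$, $\epsilon\in(0,1/3]$, $\delta\in(0,1]$, $q=k/n$ and $\Lambda=\ln\frac1{q\epsilon}$. On any network, SENTRY uses $n^{O(1/\delta)}$ arithmetic operations and coin tosses. With probability at least $1-1/n$ it returns a set $M$ of at most $k$ nodes such that every attack $\theta$ satisfies
\[\Pr\Big[D_\theta(M)>(1+\delta)\frac{c(\theta)}{q}\big(\Lambda+3\ln\Lambda+200\big)\Big]\le\epsilon,\]
where the probability is over the cascade. A set with this property also exists for $\delta=0$.
\end{theorem}
\emph{Proof:} If $n\le200$ or $\Lambda\ge n$, the empty set will do. Otherwise fix an output for which the conclusions of Lemmas~\ref{lem:pop} and~\ref{lem:score} hold, and fix any attack $\theta$. Let $S$ consist of the seeds and the heads of raised edges, omitting those in $M$. Let $E^-$ be the set of lowered edges. Then $|S|+|E^-|\le c(\theta)$.

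Couple the live edges $X$ under $\mathbf p$ and $X_\theta$ under $\mathbf p_\theta$ by using one uniform random number per edge. Then $F=X\setminus X_\theta$ is contained in $E^-$, and $X_\theta\setminus X$ consists of raised edges.

Let $v$ be infected before the first monitor, and take a shortest path from $S_\theta$ to $v$ in $X_\theta$. Let $s$ be the head of its last raised edge, or its first node if it has no raised edge. Then $s\notin M$, so $s\in S$. The rest of the path lies in $X\setminus F\subseteq X_\theta$, so $v\in U_s(F)$ by Claim~\ref{cl:suffix}. Therefore $D_\theta(M)\le|\bigcup_{s\in S}U_s(F)|$.

Split $S$ into its components $S_i$ under links. Let $F_i$ be the set of edges of $F$ with tails in $\bigcup_{s\in S_i}U_s(F)$. The sets $F_i$ are disjoint. Until it lists a node of $M_0\cup M_1$, the search from $s\in S_i$ examines only edges leaving $U_s(F)$, and on those $F$ and $F_i$ agree. So $U_s(F_i)=U_s(F)$, and $(S_i,F_i)$ is connected. Summing Lemma~\ref{lem:charge} over $i$ gives
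\[D_\theta(M)\le\frac{(1+\delta)(1+25\eta)}q\big(c(\theta)B+\xi\big),\qquad
\xi=\sigma\sum_{s\in S}Z_s(X)+2\sigma\!\!\sum_{(u,v)\in E^-}\!\!\pi_X(u).\]

The components depend on $X$, but $S$ and $E^-$ do not. Lemmas~\ref{lem:pop} and~\ref{lem:score} thus give $\E\xi\le74\epsilon\,c(\theta)$, so $\xi\le74c(\theta)$ with probability at least $1-\epsilon$. We have $B+74\le\Lambda+3\ln\Lambda+85$, and $25\eta(B+74)\le110$ because $\Lambda>1$. This proves the bound.

There are finitely many sets $M$, so one of them works for a sequence of values $\delta\to0$, and hence for $\delta=0$. $\Box$

\section{Worst-Case Networks}

We now evaluate the guarantee on two families of networks. In this section $q$ is below a small absolute constant and $L=\ln(1/q)$. The size $n$ is large in terms of $q$, $c_1$ and $c_2$. Constants in $O(\cdot)$ are absolute. There are at most $(e/q)^{qn}\le e^{2qLn}$ sets of at most $qn$ monitors.

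In both families, all but $O(n/L)$ nodes form a \emph{pool} $P$ with no outgoing edges. A \emph{bundle} at a node $z$ consists of $d$ independent uniform draws from $P$, each of which receives an edge from $z$. Given $\mu\in(0,1)$, we take the largest $d$ with $(1-qn/|P|)^d\ge\mu$. A fixed set of at most $qn$ monitors then misses a bundle with probability at least $\mu$, and
\begin{equation}\label{eq:d}
(1-O(1/L))\frac{\ln(1/\mu)}q-1\le d\le\frac{\ln(1/\mu)}q.
\end{equation}
Edges have probability one unless stated otherwise.

\begin{theorem}\label{thm:lower}
For all small $q$, all $c_1\ge1$ and $c_2\ge0$, and all large $n$, there is an $n$-node network with the following property. Against every $M$ with $|M|\le qn$, some attack with $c_1$ seeds and $c_2$ altered edges surely infects all nodes and has
\[D_\theta(M)\ge\frac{c_1+c_2}q\big(L-2\ln L-O(1)\big).\]
\end{theorem}
\emph{Proof:} Take $\lfloor n/L\rfloor$ disjoint paths $a\to a'\to a''$, and let the other nodes form the pool. Give each $a$ a bundle with $\mu=100qL^2$, and give each $a''$ edges to all other nodes. Join the first nodes of the paths to one another by edges of probability zero.

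Call a path \emph{clean} if $M$ misses both it and its bundle. A fixed $M$ misses at least $n/(2L)$ paths, and each of these is clean independently with probability at least $\mu$. By the Chernoff bound, fewer than $25qLn$ are clean with probability at most $e^{-6qLn}$. So, with probability tending to one as $n\to\infty$, every $M$ leaves at least $25qLn$ clean paths.

Since $d$ is bounded independently of $n$, with probability tending to one at most $\sqrt n$ bundles repeat a node and no node is drawn more than $\ln n$ times. Fix a network with all these properties.

Given $M$, we can greedily choose $c_1+c_2$ clean paths whose bundles together have $(c_1+c_2)d$ distinct nodes. Seed the first nodes of $c_1$ of them. Raise to one the edges from one seed to the first nodes of the others. By the end of step $2$, all the chosen bundles are infected and no monitor is. At step $3$ every remaining node is infected. Now apply \eqref{eq:d}. $\Box$

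\begin{corollary}
Fix $\epsilon\in(0,1)$. Uniformly in $c_1\ge1$ and $c_2\ge0$, with $c=c_1+c_2$,
\[\kappa_\epsilon(\beta,c_1,c_2)=(1+o(1))\frac c\beta\ln\frac\beta c\qquad\text{as }\beta/c\to\infty.\]
\end{corollary}
\emph{Proof:} Put $x=\beta/c$, fix $\gamma\in(0,1)$, and let $q_\pm=(1\pm\gamma)(\ln x)/x$. Then $\ln(1/q_\pm)=(1+o(1))\ln x$. For large $x$, Theorem~\ref{thm:lower} with $q_-$ gives a network on which the attacker surely wins against any $q_-n$ monitors.

For the upper bound, use Theorem~\ref{thm:upper} with $k=\lceil q_+n\rceil$, $\delta=0$ and failure probability $\min\{\epsilon,1/3\}$. Its bound is below $\beta$ for large $x$. The rounding is negligible, since $q_+n\ge q_+\beta\ge\ln x$. $\Box$

\paragraph{What if edges can only be lowered?}
The attack above uses raised edges as extra seeds. One might expect a closed edge to be worth only about $1/q$ infections, since it avoids one monitor. In fact closed edges can also steer the outbreak.

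\begin{theorem}\label{thm:cuts}
For all small $q$, all even $c_2\ge2$ and all large $n$, there is an $n$-node network with all probabilities equal to one and the following property. Against every $M$ with $|M|\le qn$, some attack with one seed and at most $c_2$ lowered edges surely infects all nodes and has
\[D_\theta(M)\ge\frac{c_2}{4q}\big(L-O(\ln L)\big).\]
\end{theorem}
\emph{Proof:} Let $h=c_2/2$, $m=\lfloor(qL^4)^{-1/2}\rfloor$ and $\mu=L/m$. Take $g=h\lceil qL^3n/h\rceil$ disjoint gadgets, divided into groups of $h$. Each gadget has the following parts.
\begin{itemize}
\item Paths $a_1\to\dots\to a_{m+1}$ and $b_1\to\dots\to b_{2m}$, with edges $a_i\to b_{2i}$ for $i\le m$.
\item A path $y_1\to\dots\to y_{m+1}$ with $y_1=b_{2m}$. For each $j\le m$, a separate branch of length $2(m-j)+1$ leads from $y_j$ to a node $z_j$, which has a bundle.
\item A start node, with an edge to the node $a_1$ of every gadget in the group. A separate path of length $3m+1$ leads from the start node to a node with edges to all other nodes.
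\end{itemize}
The gadgets use $O(gm^2)=O(n/L)$ nodes, and the other nodes form the pool.

Suppose a start node of the group is seeded. Choose $j\le m$, put $i=m+1-j$, and close $(a_i,a_{i+1})$ and $(y_j,y_{j+1})$. Then $y_1$ is infected at step $2m+1-i$, and $z_j$ at step
\[(2m+1-i)+(j-1)+2(m-j)+1=3m.\]
All other nodes $z_{j'}$ of the gadget are infected later. So by the end of step $3m+1$ the gadget has infected its $j$th bundle and no other pool nodes.

For a fixed $M$, all $m$ bundles of a gadget meet $M$ with probability at most $(1-\mu)^m\le q$. This happens in $g/L$ or more gadgets with probability at most $(eqL)^{g/L}\le e^{-qL^2n}$. So, with probability tending to one, it happens in fewer than $g/L$ gadgets for every $M$. The expected number of groups in which some pool node is drawn twice is bounded as $n\to\infty$. With probability tending to one, these groups contain at most $g/L$ gadgets. Fix a network with both properties.

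Given $M$, call a gadget \emph{spoiled} if it contains a monitor, if all its bundles meet $M$, or if its group has a repeated draw. Since $qn\le g/L$, at most $3g/L$ gadgets are spoiled. Hence some group has at least $(1-3/L)h>0$ unspoiled gadgets.

Seed the start node of one of these. Close the edge from the seed to each spoiled gadget of the group. In each unspoiled gadget, close two edges to select a bundle that misses $M$. This closes at most $c_2$ edges. By the end of step $3m+1$, at least $(1-3/L)hd$ nodes are infected and none is a monitor. All remaining nodes are infected in the next step. Since $\ln(1/\mu)=L/2-O(\ln L)$, the bound follows from \eqref{eq:d}. $\Box$

\section{Conclusion}

We have determined, to first order as $\beta/c\to\infty$, how many visible monitors the $(\alpha,\beta)$-Monitoring game requires in the worst case. For a fixed failure probability the fraction is $(c/\beta)\ln(\beta/c)$, whereas $O(1/\beta)$ suffices for hidden monitors. For any fixed $\delta$, a set within a factor $1+\delta$ of this bound can be computed in randomized polynomial time, with no attacker oracle. The running time is a large polynomial, and we have not evaluated the algorithm empirically. One constant remains open. For an attacker who can only lower probabilities, Theorems~\ref{thm:upper} and~\ref{thm:cuts} place the asymptotic worth of an edge between a quarter of a seed and a whole seed.

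\end{document}
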